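# How Tight Are Differentially Private Assouad, Fano, and Le Cam?

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Sun, and Zhang bound the sample complexity of $\varepsilon$-differentially private estimation from below by a non-private term plus a term obtained from couplings. We determine how far the truth can lie above the best bound $B$ of this form. For learning any class in total variation, up to a constant factor in accuracy, and for testing among convex hypotheses, $O(B^{3/2})$ samples suffice. Some finite classes need $\Omega(B^{3/2})$ samples even at $\varepsilon=1$. For non-convex hypotheses the exponent is exactly $2$. If couplings between arbitrary mixtures are allowed, it is exactly $4/3$.

Our lower bounds use a Fano inequality in which one clipped divergence replaces both KL divergence and total variation. It is tight up to an absolute constant for testing among any finite set of distributions. We also find the optimal sample complexity of Gaussian mean estimation with unequal variances, and of learning product distributions.

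## 1 Introduction

Many private sample complexities are a sum of a statistical cost and a privacy cost proportional to $1/\varepsilon$. Acharya, Sun, and Zhang [ASZ21] gave versions of the methods of Le Cam, Fano, and Assouad that produce bounds of this shape. Their bounds are tight or nearly tight in all of their examples. We ask how much these methods can lose in general.

*Differential privacy.* A randomized algorithm on $\mathcal X^n$ is $\varepsilon$-DP if replacing one sample changes the probability of any output event by a factor of at most $e^\varepsilon$. Throughout, $0<\varepsilon\le1$. The *sensitivity* of a function is its Lipschitz constant in Hamming distance.

**Setting.** Let $\mathcal Q$ be a class of distributions on $\mathcal X$, let $\theta$ be a parameter, and let $\ell$ be a pseudo-metric loss. We write $S_\varepsilon(\alpha)$ for the least $n\ge1$ at which some $\varepsilon$-DP estimator, given $n$ i.i.d. samples from any $q\in\mathcal Q$, has loss at most $\alpha$ with probability at least $0.9$. The same quantity without privacy is $N(\alpha)$. Lower bounds transfer to expected loss by Markov's inequality.

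*Hypothesis testing.* Here $\mathcal Q$ is partitioned into nonempty sets $\mathcal Q_1,\dots,\mathcal Q_M$ with $M\ge2$, the parameter is the index, and the loss is $0$–$1$. We fix $\alpha=1/3$ and omit it.

*Notation.* Logarithms are natural, and distributions are identified with their densities. We write $W(p,p')$ for the least expected Hamming distance of a coupling, and $\rho(p,q)=\int\sqrt{pq}$. Recall that $1-\rho\le \mathrm{TV}\le\sqrt{1-\rho^2}$.

**Organization.** Section 2 states the results and discusses earlier work. Section 3 treats estimation. Section 4 proves the Fano inequality and the testing theorems. Section 5 proves two auxiliary lemmas.

## 2 Results

A *packing* is a finite set $\mathcal V\subseteq\mathcal Q$ of at least two distributions whose pairwise losses are at least $3\alpha$. Define

$$F_\varepsilon(\alpha)=\sup_{\mathcal V}\frac{\log|\mathcal V|}{\varepsilon\max_{q,q'\in\mathcal V}\mathrm{TV}(q,q')}.$$

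This is the privacy term in the DP Fano bound of [ASZ21], optimized over all packings. Other couplings cannot improve it, since $W(q^n,q'^n)=n\,\mathrm{TV}(q,q')$. Their KL term holds without privacy, so it is $O(N)$. We therefore compare $S_\varepsilon$ with $N+F_\varepsilon$.

| Problem | Lower bound $B$ | Largest possible $S_\varepsilon$ |
|---|---|---|
| Testing, arbitrary hypotheses | $N+F_\varepsilon$ | $\Theta(B^2)$ (Theorem 5) |
| Testing, convex hypotheses | $N+F_\varepsilon$ | $\Theta(B^{3/2})$ (Theorem 5) |
| Learning any class in TV | $N+F_\varepsilon$ | $\Theta(B^{3/2})$ (Theorem 4) |
| Testing, arbitrary hypotheses | $N+F^{\rm mix}_\varepsilon$ | $\widetilde\Theta(B^{4/3})$ (Theorem 6) |
| Testing, simple hypotheses | $G_\varepsilon$ | $\Theta(B)$ (Theorem 3) |

Table 1: Worst cases over all problems and all $\varepsilon\le1$. The quantities $G_\varepsilon$ and $F_\varepsilon^{\rm mix}$ are defined below.

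### 2.1 A sharper DP Fano inequality

A distribution can be moved part of the way by a coupling and the rest of the way by a change of measure.

**Theorem 1.** *Let $p_1,\dots,p_M$ be distributions on $\mathcal X^n$, with $M\ge2$. Suppose that for all $i\ne j$ there is a distribution $r$ with*

$$\varepsilon W(p_i,r)+\mathrm{KL}(r\|p_j)\le\kappa .$$

*If an $\varepsilon$-DP algorithm outputs $i$ with probability at least $0.9$ under each $p_i$, then $\kappa\ge0.9\log M$.*

The choices $r=p_i$ and $r=p_j$ give the two terms of [ASZ21]. For i.i.d. data, a better choice leads to

$$\Delta_\varepsilon(p,q)=\int\min\Big\{\frac{(p-q)^2}{p+q},\ \varepsilon|p-q|\Big\},\qquad G_\varepsilon(\alpha)=\sup_{\mathcal V}\frac{\log|\mathcal V|}{\max_{q,q'\in\mathcal V}\Delta_\varepsilon(q,q')}.$$

Standard inequalities give

$$\Delta_\varepsilon\le2\varepsilon\,\mathrm{TV},\qquad \Delta_\varepsilon\le\Delta_1\le4(1-\rho)\le2\,\mathrm{KL}.\tag{1}$$

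**Corollary 2.** *For every problem, $S_\varepsilon(\alpha)\ge0.3\,G_\varepsilon(\alpha)$.*

By (1), this implies the sample complexity form of DP Fano in [ASZ21]. For simple hypotheses it is optimal on every instance.

**Theorem 3.** *For testing among any finite set of distinct distributions, $S_\varepsilon=\Theta(G_\varepsilon)$, with absolute constants.*

### 2.2 The exponent 3/2

**Theorem 4.** *Let $\theta(q)=q$ and $\ell=\mathrm{TV}$.*

*(a) For every class, with $N=N(\alpha)$ and $F=F_\varepsilon(\alpha)$,*

$$S_\varepsilon(27\alpha)=O\big(N+F+F\sqrt{\varepsilon N}\big).$$

*(b) Whenever $4/\varepsilon\le N_0\le\varepsilon^3F_0^2$, there is a finite class such that, for all sufficiently small $\alpha$,*

$$N(\alpha)\le\lceil3N_0\rceil,\qquad F_\varepsilon(\alpha)\le3F_0,\qquad S_\varepsilon(\alpha)\ge\tfrac1{15}F_0\sqrt{\varepsilon N_0}.$$

*The same bounds hold for testing among its members.*

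Taking $\varepsilon=1$ and $N_0=F_0=B$ gives the exponent $3/2$. On this example the private Le Cam and Assouad bounds also stop at $O(B)$.

For composite hypotheses, the exponent depends on convexity.

**Theorem 5.** *Consider testing on a finite alphabet. All constants below are absolute.*

*(a) If every $\mathcal Q_v$ is convex, then $S_\varepsilon=O(F_\varepsilon\sqrt N)$. Moreover, $S_1=O(G_1\log\log(8M))$.*

*(b) In general, $S_\varepsilon=O(F_\varepsilon N)$. For every integer $B\ge2$ there is a problem with $N+F_1=O(B)$ and $S_1=\Omega(B^2)$.*

In part (a), different points of $\mathcal Q_u$ may be close to different rivals. A bound on packings therefore does not limit how many rivals are close to $\mathcal Q_u$, and a union bound over pairwise tests is insufficient.

### 2.3 Mixtures and the exponent 4/3

Coupling bounds become stronger when hypotheses are first grouped and mixed. For $I\subseteq[M]$, let $\mathcal P_I^n$ be the convex hull of $\{q^n:q\in\mathcal Q_v,\ v\in I\}$.

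A *certificate of length $n$* consists of disjoint nonempty sets $I_1,\dots,I_m$, with $m\ge2$, and mixtures $p_a\in\mathcal P^n_{I_a}$ such that $\varepsilon W(p_a,p_b)\le\frac12\log m$ for all $a,b$. Let $F^{\rm mix}_\varepsilon$ be the least $n\ge1$ with no certificate. Theorem 1 gives $S_\varepsilon\ge F_\varepsilon^{\rm mix}$.

Restricting a coupling to a random fraction of the coordinates scales its cost by that fraction. Hence the constant $\frac12$ is immaterial, and all three coupling bounds of [ASZ21], applied to such mixtures, give $O(F^{\rm mix}_\varepsilon)$.

**Theorem 6.** *For every testing problem on a finite alphabet, with $F=F^{\rm mix}_\varepsilon$ and an absolute implied constant,*

$$S_\varepsilon=O\Big(\big(F+(NF)^{2/3}\big)\log(2+\varepsilon F)\Big).$$

*For every $B\ge8$ and $\varepsilon=B^{-1/3}$, there is a problem with $N+F=O(B)$ and $S_\varepsilon=\Omega(B^{4/3})$.*

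We do not know whether the logarithm is needed, or whether $4/3$ is attained at constant $\varepsilon$.

### 2.4 Applications

*Gaussians with unequal variances.* A sample is a pair $(\sigma,Y)$, where $\sigma>0$ has a fixed law and $Y\mid\sigma\sim\mathcal N(\mu,\sigma^2I_d)$. For example, a user who averages $m$ unit-variance observations has $\sigma=m^{-1/2}$. We estimate $\mu$ in Euclidean distance, given that $\|\mu\|_2\le R$. Let

$$\Lambda(r)=\mathbb E\big[\min\{r/\sigma,\varepsilon\}\cdot\min\{r/\sigma,1\}\big].$$

**Theorem 7.** *For every law of $\sigma$ and every $R\ge6\alpha$,*

$$S_\varepsilon(\alpha)=\Theta\Big(\sup_{\alpha\le r\le R}\frac{d\log(2r/\alpha)}{\Lambda(r)}\Big).$$

*The estimator does not need to know the law of $\sigma$.*

Two cases with $R=1$ show that polynomial gaps occur in familiar models.

- Let $\Pr(\sigma\le y)=y^\beta$ on $(0,1]$, for a fixed $\beta\in(1,2)$. Then $N=O(d^{\beta/2}/\alpha^\beta)$ and $F_\varepsilon=O(d/(\alpha\varepsilon))$, whereas
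$$S_\varepsilon=\Theta\Big(\frac d{\alpha^\beta\varepsilon^{2-\beta}}+\frac d{\alpha\varepsilon}\Big).$$
- Let $\sigma=d^{-2}$ with probability $d^{-2}$, and $\sigma=1$ otherwise. For $d\ge25$, $\alpha=1/d$ and $\varepsilon=1$, we have $N+F_1=O(d^2)$ and $S_1=\Theta(d^3)$.

*Product distributions.* For products on $[k]^d$ under TV, [ASZ21] prove the lower bound $\Omega(kd/\alpha^2+kd/(\alpha\varepsilon))$. The upper bound of [BKSW19] is larger by a factor $\log(kd/\alpha)$. Neither is tight in general.

**Theorem 8.** *For $k\ge2$, $d\ge1$ and $\alpha$ below an absolute constant,*

$$S_\varepsilon(\alpha)=\Theta\Big(\frac{kd}{\alpha^2}+\frac{kd}{\alpha\varepsilon}+\frac{kd\log d}{\varepsilon}\Big).$$

### 2.5 Related and prior work

#### 2.5.1 Private testing and estimation

The closest work is that of Canonne, Kamath, McMillan, Smith, and Ullman [CKM+19]. They prove the case $M=2$ of Theorem 3, in a different parametrization. The idea of coupling only where the likelihood ratio is large is theirs, and the two-point example in Theorem 6 also follows from their theorem. Clipped tests go back to Huber [Hub65].

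Bun, Kamath, Steinke, and Wu [BKSW19] select among $M$ distributions with $O(\log M/\alpha^2+\log M/(\alpha\varepsilon))$ samples. Lemma 10 is a variant of their mechanism, analyzed by the local counting of Le Cam and Birgé [LeC73, Bir83]. Voting over blocks is the sample-and-aggregate method [NRS07].

Efficient learners for binary products, optimal up to logarithms, appear in [KLSU19] for approximate DP and [Sin23] for pure DP. Our estimators are generally inefficient. Truncated weights for heterogeneous users appear, for scalar means, in [CFMT22]. Tensorization of TV is studied in [Kon25], and we make no priority claim for Lemma 11.

#### 2.5.2 Lower bounds and proof techniques

Lalanne, Garivier, and Gribonval [LGG23] refine [ASZ21] using joint couplings of all the hypotheses. For linear queries under Euclidean error, packing bounds are tight up to polylogarithmic factors on large databases [HT10, BDKT12].

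The interpolation between transport and KL divergence in Theorem 1 is used for private bandits in [AWH+25, JA25], and we do not claim that step as new. Our contributions are the matching upper bounds, the exact exponents, and the applications.

The potential in Section 4.3 is the one in Arıkan's guessing inequality [Ari96]. The distance-penalized maximum used there comes from private extension [BCSZ18]; see also [Fit26].

## 3 $\varepsilon$-DP distribution estimation

We use two lemmas, proved in Section 5.

**Lemma 9.** *Let $0<\eta\le1$, and let $p,q,q'$ be distributions.*

*(a) There is a distribution $r$ with $\eta\,\mathrm{TV}(p,r)+\mathrm{KL}(r\|q)\le3\Delta_\eta(p,q)$.*

*(b) Let $\psi$ be $(p-q)/(p+q)$ clipped to $[-\eta,\eta]$. Then*

$$\int\psi^2(p+q)\le\int|\psi||p-q|=\int\psi(p-q)=\Delta_\eta(p,q).$$

*(c) $\Delta_\eta(q,q')\le6\big(\Delta_\eta(q,p)+\Delta_\eta(p,q')\big)$.*

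**Lemma 10.** *Suppose each edge $uv$ of a finite graph carries statistics $T_{uv}=-T_{vu}$ of sensitivity at most $\varepsilon/2$. There is an $\varepsilon$-DP algorithm that outputs a vertex and has the following property. If, for a vertex $u$ and distinct integers $j_v\ge2$,*

$$\Pr(T_{uv}<5\log j_v)\le j_v^{-5}\quad\text{for all neighbors $v$ of $u$},\tag{2}$$

*then the output is a neighbor of $u$ with probability less than $0.1$.*

We always take $j_v$ to be the position of $v$ when the vertices are sorted by distance from $u$, starting with $u$.

We also use a tail bound. If $\xi_i$ are i.i.d. with $|\xi_i|\le1$ and $\mathbb E\xi_i^2\le V$, then for $0<c\le2$,

$$\Pr\Big(\sum_{i\le n}(\xi_i-\mathbb E\xi_i)<-cnV\Big)\le e^{-c^2nV/4}.\tag{3}$$

This is Chernoff's bound with parameter $c/2$, using $e^{-y}\le1-y+y^2$ for $|y|\le1$.

### 3.1 Total variation distance (Theorem 4)

**Upper bound.** Assume $N,F<\infty$. Let $\{q_v\}$ be a maximal $3\alpha$-separated subset of $\mathcal Q$. It has at most $e^{\varepsilon F}$ elements. Join $u$ and $v$ if $\gamma=\mathrm{TV}(q_u,q_v)\ge24\alpha$.

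Suppose the true distribution is within $3\alpha$ of $q_u$. Any non-neighbor of $u$ is then $27\alpha$-accurate. We have two tests for an edge $uv$.

*Scheffé's test.* Put $\phi=\frac12\operatorname{sign}(q_u-q_v)$ and

$$T_{uv}=\frac\varepsilon2\sum_{i\le n}\Big(\phi(X_i)-\frac12\int\phi\,(q_u+q_v)\Big).$$

Each summand has mean at least $\gamma/2-3\alpha\ge3\gamma/8$. Hoeffding's inequality gives $\Pr(T_{uv}<\varepsilon n\gamma/8)\le e^{-n\gamma^2/32}$. So (2) holds if

$$n\ge160\log j_v\cdot\max\{1/(\varepsilon\gamma),\,1/\gamma^2\}.\tag{4}$$

*Voting.* Run the non-private estimator on $J$ blocks of $N$ samples, with its random coins drawn in advance. A block votes $\frac12$ if its estimate is closer to $q_u$, votes $-\frac12$ if it is closer to $q_v$, and votes $0$ on a tie. Let $T_{uv}$ be $\varepsilon/2$ times the total. Each vote has mean at least $0.4$, so $\Pr(T_{uv}<\varepsilon J/8)\le e^{-J/32}$. So (2) holds if

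$$J\ge160\log j_v/\varepsilon.\tag{5}$$

The first $j_v$ vertices form a packing of diameter at most $2\gamma$, so $\log j_v\le2\varepsilon F\gamma$. If $\gamma\ge\sqrt{\varepsilon/N}$, use Scheffé's test, for which $n\ge320F(1+\sqrt{\varepsilon N})$ suffices. Otherwise vote with $J=\lceil320F\sqrt{\varepsilon/N}\rceil$, which takes at most $N+320F\sqrt{\varepsilon N}$ samples. Lemma 10 proves (a).

**Lower bound.** Set

$$h=1/N_0,\qquad\tau=\sqrt{\varepsilon/N_0},\qquad m=\lceil\varepsilon\tau F_0\rceil.$$

The assumptions give $\tau\le\varepsilon/2$ and $m\le2\varepsilon\tau F_0$.

For $v\in\mathbb F_2^m$, a sample from $q_v$ is the symbol $(\star,v)$ with probability $h$. Otherwise it is a pair $(a,s)$, where $a\in\mathbb F_2^m$ is uniform and $s\in\{\pm1\}$ has conditional mean $\tau(-1)^{\langle a,v\rangle}$. Distinct parities disagree on half of all $a$, so for $u\ne v$,

$$\mathrm{TV}(q_u,q_v)=h+(1-h)\frac\tau2\ge\frac\tau2,\qquad\Delta_\varepsilon(q_u,q_v)=2\varepsilon h+(1-h)\tau^2\le3\tau^2.$$

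One starred sample identifies $v$, so $N\le\lceil3/h\rceil$. Also $F_\varepsilon\le2m\log2/(\varepsilon\tau)\le3F_0$. For $\alpha\le\tau/6$, and for testing, the whole class is a packing. Corollary 2 gives

$$S_\varepsilon\ge\frac{m}{15\tau^2}\ge\frac{F_0\sqrt{\varepsilon N_0}}{15}.\qquad\blacksquare$$

**Remark.** A coupling between mixtures over disjoint sets of indices must change every starred sample, so its cost is $D\ge nh$. The private Le Cam and Assouad bounds of [ASZ21] are at most the diameter of the class in the loss, times $e^{-10\varepsilon D}$. At $\varepsilon=1$ they therefore decay exponentially in $n/N_0$.

### 3.2 Gaussians with unequal variances (Theorem 7)

The function $\Lambda$ is nondecreasing, and $\Lambda(cr)\le c^2\Lambda(r)$ for $c\ge1$. Let $K$ be the supremum in the theorem.

**Upper bound.** Take a maximal $\alpha/5$-separated subset of the ball of radius $R$. Join points at distance at least $4\alpha/5$. Let $u$ be within $\alpha/5$ of $\mu$. For an edge $uv$ of length $r$, put

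$$\xi_i=\min\{r/\sigma_i,\varepsilon\}\operatorname{sign}\Big\langle Y_i-\frac{u+v}2,\,u-v\Big\rangle,\qquad T_{uv}=\frac14\sum_i\xi_i.$$

The mean $\mu$ lies on $u$'s side of the bisector, at distance at least $r/4$ from it. Given $\sigma_i$, the sign therefore has mean at least $\frac16\min\{r/\sigma_i,1\}$. Hence $\mathbb E\xi_i\ge\Lambda(r)/6$ and $\mathbb E\xi_i^2\le\Lambda(r)$. By (3),

$$\Pr\big(T_{uv}<n\Lambda(r)/48\big)\le e^{-n\Lambda(r)/576}.$$

A volume bound gives $\log j_v\le d\log(1+10r/\alpha)$, which is $O(K\Lambda(r))$ for $4\alpha/5\le r\le2R$. So Lemma 10 applies with $n=O(K)$.

**Lower bound.** Conditioning on $\sigma$ and using (1) gives $\Delta_\varepsilon(q_\mu,q_{\mu'})\le2\Lambda(\|\mu-\mu'\|_2)$. For $r\in[\alpha,R]$, let $r'=\max\{r,6\alpha\}$. The ball of radius $r'$ contains a packing of size at least $(r'/(3\alpha))^d\ge(2r/\alpha)^{d/4}$. Its pairwise divergences are at most $2\Lambda(12r)\le288\Lambda(r)$. Corollary 2 finishes the proof. $\blacksquare$

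**The two examples.** In both, $\sigma\le1$. A packing of Euclidean diameter $r$ has log-size at most $dr/\alpha$ and TV diameter $\Omega(r)$, so $F_\varepsilon=O(d/(\alpha\varepsilon))$. Without privacy, it suffices to wait for one sample with $\sigma\le\alpha/(5\sqrt d)$, which gives the bounds on $N$. For $\alpha\le r\le1$, integration gives $\Lambda(r)=\Theta(\min\{r^\beta\varepsilon^{2-\beta},\varepsilon r\})$ in the first example and $\Lambda(r)=\Theta(r^2)$ in the second.

### 3.3 Product distributions (Theorem 8)

For products $p,q$ with marginals $p_i,q_i$, let $D_\eta(p,q)=\sum_i\Delta_\eta(p_i,q_i)$.

**Lemma 11.** *There is an absolute $c_0>0$ such that the following holds for $0<\eta\le1$. If $D_\eta\le\eta^2$, then $\mathrm{TV}(p,q)\le5\eta$. If $D_\eta\ge\eta^2$, then $\mathrm{TV}(p,q)\ge c_0\eta$.*

*Proof.* For the first claim, apply Lemma 9(a) to each marginal. This gives a product $r$ with $\mathrm{TV}(p,r)\le3\eta$ and $\mathrm{KL}(r\|q)\le3\eta^2$. Now use Pinsker's inequality.

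For the second, take $\psi_i$ from Lemma 9(b), and put $f_i=\lambda\eta\psi_i/D_\eta$ for a small absolute $\lambda>0$. Then $|f_i|\le\lambda$ and $\sum_i\int f_i^2q_i\le\lambda^2$. The numbers

$$t_i=\int f_i(p_i-q_i)=\int|f_i||p_i-q_i|$$

sum to $\lambda\eta$. Let $a_i=\int e^{\mathrm if_i}p_i$ and $b_i=\int e^{\mathrm if_i}q_i$. Taylor's theorem gives

$$|b_i-1|\le\lambda,\qquad\prod_i|b_i|\ge1-\lambda^2/2,\qquad|a_i-b_i-\mathrm it_i|\le\lambda t_i/2.$$

Thus $\log(a_i/b_i)=t_i(\mathrm i+O(\lambda))$, and so $\prod_i(a_i/b_i)=1+\lambda\eta(\mathrm i+O(\lambda))$. For small $\lambda$ we obtain $2\,\mathrm{TV}(p,q)\ge|\prod a_i-\prod b_i|\ge\lambda\eta/4$. $\square$

**Upper bound.** We count $3\alpha$-separated products within distance $\gamma\ge\alpha$ of a product $p$. Regard each product as its vector of marginals in $\mathbb R^{kd}$.

First let $\gamma\le c_0/6$, and put $\eta=2\gamma/c_0\le1/3$. Every $q$ in the ball has $D_\eta(p,q)<\eta^2$. Assign to $q$ the set $A$ of entries $e$ at which $p_e=0$ or $|p_e-q_e|>\eta(p_e+q_e)$. Define the norm

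$$\|x\|_A=\sum_{e\in A}|x_e|+\Big(\sum_{e\notin A}x_e^2/p_e\Big)^{1/2}.$$

Outside $A$ we have $p_e/2\le q_e\le2p_e$. It follows that $\|q-p\|_A\le3\eta$.

Suppose distinct $q,q'$ have the same set $A$, and let $\xi=\|q-q'\|_A$. If $\xi\le1$, then $D_\xi(q,q')\le\xi^2$, because $q_e+q_e'\ge p_e$ outside $A$. So in all cases $\mathrm{TV}(q,q')\le5\xi$. A volume bound for each $A$ shows that the count is at most $2^{kd}(1+10\eta/\alpha)^{kd}$.

For larger $\gamma$, use that TV is at most half the $\ell_1$ distance between marginal vectors. These vectors have $\ell_1$ norm $d$, so the count is at most $(1+d/\alpha)^{kd}$.

Now run the estimator of Section 3.1 with Scheffé's test on every edge. We have $\log j_v=O(kd\log(2\gamma/\alpha))$ for $\gamma\le c_0/6$, and $\log j_v=O(kd\log(2d/\alpha))$ otherwise. Substituting into (4) and replacing $\alpha$ by $\alpha/27$ gives the upper bound.

**Lower bound.** Let $m=\lfloor k/2\rfloor$. For $z\in[-\frac12,\frac12]^{d\times m}$, let the $i$th marginal of $q_z$ give masses $(1\pm z_{ij})/(2m)$ to the symbols $2j-1$ and $2j$.

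Put $a=6\alpha/(c_0\sqrt d)$. The Gilbert–Varshamov bound gives at least $e^{dm/8}$ points of $\{\pm a\}^{d\times m}$, any two of which differ in at least a quarter of the entries. With $\eta=a\sqrt d/2$, each pair has

$$D_\eta\ge\tfrac12da\min\{a,\eta\}\ge\eta^2.$$

By Lemma 11 these form a packing. Each pair has $\mathrm{KL}\le8da^2=O(\alpha^2)$, and hence $\Delta_\varepsilon=O(\min\{\alpha^2,\alpha\varepsilon\})$. Corollary 2 gives the first two terms.

For the third term, (1) gives $\rho(q_z,q_{z'})\le\exp(-\|z-z'\|_2^2/(12m))$. So any $\sqrt m$-separated subset of the cube gives a packing. By volume, there is one of size at least $(d/(2\pi e))^{dm/2}$. Since $\Delta_\varepsilon\le2\varepsilon$, this gives $\Omega(kd\log d/\varepsilon)$ for $d\ge300$. For smaller $d$, the second term dominates the third. $\blacksquare$

## 4 Proof of Theorems

### 4.1 The Fano inequality (Theorem 1 and Corollary 2)

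Under $p_1$, some index $i\ne1$ is output with probability at most $0.1/(M-1)\le1/(5M)$. Define

$$g(x)=\log\mathbb E\big[(5M)^{\mathbb I\{\text{the output on $x$ is }i\}}\big].$$

Privacy implies that $g$ has sensitivity at most $\varepsilon$. Also $\mathbb E_{p_1}e^g\le2$. Take the distribution $r$ for the pair $(i,1)$. Jensen's inequality, the coupling, and the Donsker–Varadhan inequality give, in turn,

$$0.9\log(5M)\le\mathbb E_{p_i}g\le\varepsilon W(p_i,r)+\mathbb E_rg\le\varepsilon W(p_i,r)+\mathrm{KL}(r\|p_1)+\log2.$$

Since $0.9\log5>\log2$, Theorem 1 follows.

An accurate estimator identifies the members of any packing. For two members $q,q'$, take $r$ from Lemma 9(a) with $\eta=\varepsilon$. Then

$$\varepsilon W(q^n,r^n)+\mathrm{KL}(r^n\|q'^n)\le3n\Delta_\varepsilon(q,q').$$

Theorem 1 now gives Corollary 2. $\blacksquare$

### 4.2 Simple hypotheses (Theorem 3)

The lower bound is Corollary 2. For the upper bound, use the complete graph. For a pair $q_u,q_v$ with divergence $\Delta=\Delta_\varepsilon(q_u,q_v)$, take $\psi$ from Lemma 9(b) and set

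$$T_{uv}=\frac14\sum_{i\le n}\Big(\psi(X_i)-\frac12\int\psi\,(q_u+q_v)\Big).$$

Under $q_u$, each summand has mean $\Delta/2$, and $\mathbb E\psi^2\le\Delta$. By (3), $\Pr(T_{uv}<n\Delta/16)\le e^{-n\Delta/64}$.

Sort the hypotheses by divergence from $q_u$. By Lemma 9(c), the first $j_v$ of them have pairwise divergences at most $12\Delta$. So $\log j_v\le12G_\varepsilon\Delta$, and (2) holds once $n\ge3840\,G_\varepsilon$. $\blacksquare$

### 4.3 Composite hypotheses (Theorem 5)

We build a non-private predictor whose weight on the true index has a small expected reciprocal. We then show that any such predictor can be made private.

**Lemma 12.** *Let the $\mathcal Q_v$ be convex and let $\lambda$ be a positive function. Suppose that for every $s\ge0$, every choice of $q_v\in\mathcal Q_v$, and every $u$, at most $e^s$ indices $v$ satisfy $1-\rho(q_u,q_v)<\lambda(s)$. Let*

$$n_0=\lceil6/\lambda(0)\rceil+\sum_s\lceil2s/\lambda(s)\rceil,$$

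*where $s$ runs over the numbers $1,2,4,\dots$ below $\log M$. Then $S_\varepsilon\le\lceil40n_0/\varepsilon\rceil$.*

*Proof.* The assumption forces $\lambda(s)\le1$ for $s<\log M$. In particular, $n_0\ge\log M+3$.

*Step 1: a potential decreases.* Let $\nu$ be a finite mixture of laws of $(v,X_1,\dots,X_{n_0})$, in each of which $v$ is fixed and the samples are i.i.d. from a member of $\mathcal Q_v$. Let $\nu_t$ be its marginal on $v$ and the first $t$ samples. Put

$$Z_t=\sum_{x\in\mathcal X^t}\Big(\sum_v\sqrt{\nu_t(v,x)}\Big)^2.$$

Then $Z_0\le M$. Fix a prefix $x$ and let $a_v=\sqrt{\nu_t(v,x)}$. By convexity, the law $q_v$ of the next sample given $(v,x)$ belongs to $\mathcal Q_v$. If $a_v=0$, choose $q_v\in\mathcal Q_v$ arbitrarily. The extensions of $x$ contribute to $Z_{t+1}$ the amount

$$\sum_{u,v}a_ua_v\rho(q_u,q_v)\le(1-\lambda(s))\Big(\sum_va_v\Big)^2+\lambda(s)e^s\sum_va_v^2.$$

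Here we used $a_ua_v\le(a_u^2+a_v^2)/2$ on the pairs with $1-\rho<\lambda(s)$. Summing over $x$ gives

$$Z_{t+1}-e^s\le(1-\lambda(s))(Z_t-e^s).$$

For $s\ge1$, a run of $\lceil2s/\lambda(s)\rceil$ steps therefore improves the bound $Z\le2e^{2s}$ to $Z\le2e^s$. Taking the values of $s$ in decreasing order, we reach $Z\le2e$. The remaining steps, with $s=0$, give $Z_{n_0}\le1.02$. By continuity, this also holds on the closure of the set of mixtures $\nu$.

*Step 2: a predictor.* Let $w(x)$ range over strictly positive probability vectors on $[M]$. By Cauchy–Schwarz,

$$\inf_w\mathbb E_\nu[1/w_v(X)]=Z_{n_0}.$$

The payoff is continuous, convex in $w$ and linear in $\nu$, and $\nu$ ranges over a compact convex set. By Sion's minimax theorem, a single $w$ satisfies $\mathbb E_{q^{n_0}}[1/w_v(X)]\le1.04$ for all $v$ and all $q\in\mathcal Q_v$.

*Step 3: privacy.* Let $n=\lceil40n_0/\varepsilon\rceil$. Let $I\subseteq[n]$ retain each index independently with probability $1-e^{-\varepsilon/4}\ge\varepsilon/5$. Define $w(x_I)$ using the first $n_0$ retained samples, and let it be uniform if $|I|<n_0$. By Chernoff's bound, the latter event has probability at most $e^{-n_0}$. Put

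$$U_v(x)=\mathbb E_I[1/w_v(x_I)],\qquad g_v(x)=\max_{x'}\frac{e^{-\varepsilon d_{\rm Ham}(x,x')/2}}{U_v(x')}.$$

Output $v$ with probability proportional to $g_v(x)$. Each $\log g_v$ has sensitivity at most $\varepsilon/2$, so this is $\varepsilon$-DP.

For any $x,x'$, Cauchy–Schwarz gives

$$\mathbb E_I[w_v(x_I)]\cdot U_v(x')\ge\Pr_I(x_I=x'_I)^2=e^{-\varepsilon d_{\rm Ham}(x,x')/2}.$$

Hence $g_v(x)\le\mathbb E_Iw_v(x_I)$, and so $\sum_vg_v(x)\le1$. The output is therefore $v$ with probability at least $g_v(x)\ge1/U_v(x)$.

Under $q\in\mathcal Q_v$, we have $\mathbb EU_v(X)\le1.04+Me^{-n_0}\le1.09$. By Jensen's inequality, the success probability is at least $1/1.09>0.9$. $\square$

**Proof of (a).** Let $L=\varepsilon F_\varepsilon$ and $N'=\min\{N,L^2\}$. We claim that Lemma 12 applies with

$$\lambda(s)=\max\Big\{\frac{s^2}{8L^2},\frac1{5N'}\Big\}.$$

The distributions with $1-\rho(q_u,q_v)<s^2/(8L^2)$ are within TV distance $s/(2L)$ of $q_u$. By the definition of $L$, there are at most $e^s$ of them.

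Next let $v\ne u$. The non-private test gives $\mathrm{TV}(q_u^N,q_v^N)\ge0.8$, so $\rho^N\le0.6$ and $1-\rho\ge0.4/N$. Also $\mathrm{TV}(q_u,q_v)\ge(\log2)/L$, so $1-\rho\ge1/(5L^2)$. Only $v=u$ can thus have $1-\rho<1/(5N')$, which proves the claim.

Summing two geometric series,

$$n_0=O\Big(N'+\sum_s\min\{L^2/s,\,N's\}\Big)=O(L\sqrt{N'}).$$

This gives $S_\varepsilon=O(F_\varepsilon\sqrt N)$.

For the second bound, recall that $\sqrt{1-\rho}$ is a metric. By (1), the distributions with $1-\rho(q_u,q_v)<\lambda$ have pairwise $\Delta_1<16\lambda$. So we may take $\lambda(s)=\max\{s,\log2\}/(16G_1)$. Each of the $O(\log\log(8M))$ terms of $n_0$ is then $O(G_1)$.

**Proof of (b).** For the upper bound, use the complete graph and the voting test. A block votes $\frac12$ if the non-private test answers $u$, votes $-\frac12$ if it answers $v$, and votes $0$ otherwise. Since $\log M\le\varepsilon F_\varepsilon$, condition (5) holds with $O(F_\varepsilon)$ blocks.

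For the example we use Shamir's secret sharing. Take a finite field with more than $\max\{2^B,2B^2\}$ elements, and index the hypotheses by $2^B$ of them. The set $\mathcal Q_v$ has one member for each polynomial $f$ of degree at most $B^2$ with $f(0)=v$. This member outputs $(\star,v)$ with probability $1/B$. Otherwise it outputs $(a,f(a))$ for a uniform nonzero $a$.

Clearly $N\le3B$. Distinct polynomials agree on at most half of the nonzero points, so members of different hypotheses have TV distance at least $1/2$. Thus $F_1\le2B$.

Let $n\le B^2$, and let $p_v$ be the law of $n$ samples for a uniformly random $f$ with $f(0)=v$. The values of $f$ at up to $B^2$ distinct nonzero points are independent and uniform, whatever $v$ is. A coupling therefore needs to change only the starred samples, so $W(p_u,p_v)\le n/B$. Theorem 1 gives $S_1\ge0.6B^2$. $\blacksquare$

### 4.4 Mixtures (Theorem 6)

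For the example, use Theorem 4(b) with $N_0=F_0=B$ and $\varepsilon=B^{-1/3}$. The class has two members, so there are no nontrivial mixtures and $F^{\rm mix}_\varepsilon=O(B)$.

For the upper bound, write $F=F^{\rm mix}_\varepsilon$. Since $W\le n$ always holds, $\varepsilon F>\frac12\log2$. A *block* is an element of $\mathcal X^F$.

*Step 1: duality.* Fix disjoint nonempty sets $I_1,\dots,I_m$ with $m\ge2$. Take mixtures $p_a\in\mathcal P^F_{I_a}$ and any distribution $r$ on blocks. For $j\ge2$, the $j$ mixtures closest to $r$ do not form a certificate, so the $j$th closest has distance at least $(\log j)/(4\varepsilon)$. Since $m!\ge m^{m/2}$,

$$\frac1m\sum_aW(r,p_a)\ge\frac{\log m}{8\varepsilon}.$$

By Kantorovich duality, $W(r,p)$ is the maximum of $\mathbb E_rf-\mathbb E_pf$ over functions $f$ of sensitivity at most $1$. The minimax theorem therefore gives such functions $f_1,\dots,f_m$ which, after adding constants, satisfy

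$$\sup_{p\in\mathcal P^F_{I_a}}\mathbb E_pf_a=0,\qquad\frac1m\sum_af_a(x)\ge\frac{\log m}{8\varepsilon}\quad\text{for every block }x.\tag{6}$$

In particular, $|f_a|\le F$.

*Step 2: hashing.* Let $m\ge32\varepsilon F$ be an integer, so that $m>11$. For a surjective map $h:[M]\to[m]$, let $f^h_a$ be the functions (6) for its fibers. For other maps, set $f_a^h=0$. Averaging over a uniformly random $h$, define

$$T^m_v(x)=\mathbb E_h\,f^h_{h(v)}(x).$$

This function has sensitivity at most $1$, and its mean is at most $0$ under every $q\in\mathcal Q_v$.

Let $A\subseteq[M]$ have at least $m^3$ elements. Then $h$ is surjective with probability at least $1-me^{-m^2}\ge3/4$. The empirical distribution of $(h(v))_{v\in A}$ has expected $\ell_1$ distance at most $\sqrt{m/|A|}\le1/m$ from uniform. Hence, for every block $x$,

$$\frac1{|A|}\sum_{v\in A}T_v^m(x)\ge\frac34\cdot\frac{\log m}{8\varepsilon}-\frac Fm\ge\frac{\log m}{16\varepsilon}.\tag{7}$$

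*Step 3: a score that leaves few candidates.* Fix an integer $m_0\ge32\varepsilon F$. For $i\ge0$, put $m_i=m_0^{2^i}$ and $s_i=\log m_i$. Take $J=\lceil512+2048\varepsilon^2F/s_0^2\rceil$ blocks, and let $\Sigma_{v,i}$ be the sum of $T_v^{m_i}$ over them. Define

$$c_v=\frac\varepsilon2\max_{i\ge0}\Big(\Sigma_{v,i}-\frac{Js_i}{32\varepsilon}\Big)_+.$$

Only finitely many terms are nonzero, and $c_v$ has sensitivity at most $\varepsilon/2$. If $u$ is the true index, McDiarmid's inequality gives

$$\Pr(c_u>0)\le\sum_i\exp\Big(-\frac{Js_i^2}{512\varepsilon^2F}\Big)\le\sum_ie^{-4^{i+1}}<0.02.$$

If $c_v<8s_i$, then $\Sigma_{v,i}<Js_i/(16\varepsilon)$. By (7), summed over the blocks, this holds for fewer than $m_i^3$ indices. So on every dataset,

$$\sum_ve^{-c_v}\le m_0^3+\sum_im_{i+1}^3m_i^{-8}\le2m_0^3.\tag{8}$$

*Step 4: a score that separates the candidates.* Let $\eta=0.01m_0^{-3}$. On fresh samples, we construct statistics $\Sigma_v'$ of sensitivity at most $1$ and a number $g\ge6\log(1/\eta)/\varepsilon$ such that:

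- the mean of $\Sigma'_v$ is at most $0$ under $\mathcal Q_v$, and at least $g$ under every other hypothesis;
- each one-sided deviation of $g/3$ from the mean has probability at most $\eta$.

There are two constructions.

1. Sum $0.9-\mathbb I\{\text{the answer is }v\}$ over $J'$ independent runs of the non-private test, and take $g=0.8J'$. By Hoeffding's inequality, $O((N/\varepsilon)\log(1/\eta))$ samples suffice.
2. Apply (6) to $I_1=\{v\}$ and $I_2=[M]\setminus\{v\}$. Sum $f_1$ over $J'$ blocks, and take $g=J'/(6\varepsilon)$. By McDiarmid's inequality, $O((F+\varepsilon^2F^2)\log(1/\eta))$ samples suffice.

Put $c_v'=\frac\varepsilon2(\Sigma'_v-g/3)_+$. Then $\Pr(c_u'>0)\le\eta$, and $\mathbb Ee^{-c_v'}\le2\eta$ for $v\ne u$.

*Step 5: the test.* Output $v$ with probability proportional to $e^{-c_v-c_v'}$. The two scores use disjoint samples, so this is $\varepsilon$-DP. When $c_u=c'_u=0$, the normalizer is at least $1$. By independence and (8), the error probability is at most $0.02+\eta+4m_0^3\eta<0.1$.

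The test uses $O(F+\varepsilon^2F^2/s_0^2+Hs_0)$ samples, where

$$H=\min\{N/\varepsilon,\ F+\varepsilon^2F^2\}\le F+(NF)^{2/3}.$$

Let $s_*=\varepsilon(F^2/N)^{1/3}$, and choose $m_0=\lceil\max\{32\varepsilon F,e^{s_*}\}\rceil$. Then $s_*\le s_0=O(s_*+\log(2+\varepsilon F))$. Both $\varepsilon^2F^2/s_*^2$ and $Hs_*$ are at most $(NF)^{2/3}$, which proves the theorem. $\blacksquare$

## 5 Proofs of the auxiliary lemmas (Lemma 9 and Lemma 10)

**Proof of Lemma 9.** (a) Let $u$ be $p-q$ clipped to $[-\eta q,\eta q]$. Of its positive and negative parts, scale down the one with the larger integral until the integrals agree. Add the result to $q$ to obtain a distribution $r$, which lies pointwise between $p$ and $q$. Then

$$\mathrm{TV}(p,r)=\mathrm{TV}(p,q)-\min\Big\{\int u_+,\int u_-\Big\}\le\int(|p-q|-|u|).$$

Also $\mathrm{KL}(r\|q)\le\chi^2(r\|q)\le\int u^2/q$, where the integrand is $0$ when $q=0$. Pointwise,

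$$\eta(|p-q|-|u|)+u^2/q=\min\{(p-q)^2/q,\ \eta|p-q|\}.$$

If $p\le2q$, the first term of the minimum is at most $3(p-q)^2/(p+q)$. If $p>2q$, the second term is. Integrating proves (a).

(b) The function $\psi$ has the sign of $p-q$, and $|\psi|(p+q)\le|p-q|$. The claims follow from the definition of $\Delta_\eta$.

(c) The integrand $\phi(a,b)=|a-b|\min\{\eta,|a-b|/(a+b)\}$ grows when either argument moves away from the other. At the midpoint $m$ of $a$ and $c$, both $\phi(a,m)$ and $\phi(m,c)$ are at least $\phi(a,c)/6$. Every $b\ge0$ lies at or beyond $m$ as seen from one of $a$ and $c$. So $\phi(a,c)\le6(\phi(a,b)+\phi(b,c))$, and we integrate. $\square$

**Proof of Lemma 10.** Let $c_v$ be the maximum of $0$ and of $T_{wv}$ over the neighbors $w$ of $v$. Output $v$ with probability proportional to $e^{-c_v}$. The scores have sensitivity at most $\varepsilon/2$, so this is $\varepsilon$-DP.

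By (2), except with probability $\sum_{j\ge2}j^{-5}<0.04$, every neighbor $v$ of $u$ has $T_{uv}\ge5\log j_v$. In that case $c_u=0$ and $c_v\ge5\log j_v$, so the neighbors have total output probability below $0.04$. $\square$
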